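\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Hom}{Hom}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem*{introsquares}{Theorem \ref{thm:squares}}
\newtheorem*{introtwo}{Theorem \ref{thm:two}}
\newtheorem*{introthree}{Theorem \ref{thm:three}}
\newtheorem*{introodd}{Theorem \ref{thm:odd}}
\newtheorem*{introeven}{Theorem \ref{thm:even}}

\newcommand{\lengthtwotable}{%
\[
\vec\beta=
\begin{cases}
(a_0-a_1,\,0,\,a_2) & \text{if } a_0\ge a_1+a_2,\\
(a_0,\,0,\,a_2-a_1) & \text{if } a_2\ge a_0+a_1,\\
(0,\,a_1-a_0-a_2,\,0) & \text{if } a_1\ge a_0+a_2,\\
(\lfloor\chi/2\rfloor,\,0,\,\lceil\chi/2\rceil)\text{ or }
(\lceil\chi/2\rceil,\,0,\,\lfloor\chi/2\rfloor)
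& \text{if } |a_0-a_2|\le a_1\le a_0+a_2.
\end{cases}
\]}

\title{Random chain complexes and least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the theorems of Ababneh and Kahle on random chain complexes of real vector spaces. It rests on one principle: almost surely, the sum of the squares of the Betti numbers is as small as the dimensions of the vector spaces allow. Their results for length at most $2$, for length $3$ under their conditions on the dimensions, and for equal dimensions in any length then take a few lines each. The same principle shows that their conjecture on total homology is true in length at most $6$ and false in every greater length.
\end{abstract}

\maketitle

\section{Introduction}

Random spaces often have very little homology. Well-known examples are the random $3$-manifolds of Dunfield and Thurston \cite{DT06} and the sufficiently dense random $2$-complexes of Linial and Meshulam \cite{LM06}, whose first real homology vanishes with high probability. One can look for the same tendency in chain complexes, with no space behind them. This was done over finite fields by Ginzburg and Pasechnik \cite{GP17} and by Catanzaro and Zabka \cite{CZ21}, and over $\R$ by Ababneh and Kahle \cite{AK26}. The purpose of this note is to give a simpler proof of the results of \cite{AK26}.

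Fix nonnegative integers $\vec a=(a_0,\dots,a_n)$ and put $A_i=\R^{a_i}$. A chain complex
\[
0\leftarrow A_0\xleftarrow{d_1}A_1\xleftarrow{d_2}\cdots\xleftarrow{d_n}A_n\leftarrow 0
\]
is said to have \emph{length} $n$. Write $r_i=\rk d_i$, with $r_0=r_{n+1}=0$. The \emph{Betti vector} $\vec\beta=(\beta_0,\dots,\beta_n)$ is given by
\begin{equation}\label{eq:betti}
\beta_i=a_i-r_i-r_{i+1}.
\end{equation}
Its alternating sum is the Euler characteristic $\chi=\sum_i(-1)^ia_i$. So $\sum_i\beta_i\ge|\chi|$, with equality exactly when the degrees carrying homology all have the same parity.

A random chain complex is a sequence of random matrices, Gaussian for instance, conditioned on the equations $d_id_{i+1}=0$. Section \ref{sec:model} recalls the definition. Everything will be deduced from the following statement.

\begin{introsquares}
For every $\vec a$, a random chain complex almost surely minimizes $\sum_i\beta_i^2$ among all chain complexes with dimensions $\vec a$.
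\end{introsquares}

Here are the four main theorems of \cite{AK26}. The first settles length $2$.\footnote{The last entry in the second case is misprinted as $a_1-a_2$ in \cite{AK26}. Our fourth case combines their cases of even and odd $\chi$.}

\begin{introtwo}
In length $2$, almost surely $\sum_i\beta_i=|\chi|$ and
\lengthtwotable
\end{introtwo}

In length $3$, Ababneh and Kahle assume the four inequalities $a_i\le a_{i-1}+a_{i+1}$, $0\le i\le 3$, where $a_{-1}=a_4=0$. Either the first or the last is enough.

\begin{introthree}
In length $3$, if $a_0\le a_1$ or $a_3\le a_2$, then almost surely $\sum_i\beta_i=|\chi|$. Otherwise no complex satisfies this equality.
\end{introthree}

The other two theorems concern spaces of a common dimension $m\ge1$.

\begin{introodd}
If $n$ is odd and $a_0=\dots=a_n=m$, then a random chain complex is almost surely exact.
\end{introodd}

\begin{introeven}
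If $n$ is even and $a_0=\dots=a_n=m$, then almost surely $\sum_i\beta_i=m=|\chi|$, the Betti numbers of odd degree vanish, and each one of even degree is $\lfloor m/(n/2+1)\rfloor$ or $\lceil m/(n/2+1)\rceil$.
\end{introeven}

As in \cite{AK26}, we ask which ranks give the family of complexes of largest dimension. There the dimension is taken from the literature on varieties of complexes \cite{DCS81} as a quadratic function of the ranks, and it is maximized separately in each setting. This takes a study of planar regions in length $2$, a division by the sign of $\chi$ in length $3$, a Hessian and a linear system for odd $n$, and an induction with an exchange computation for even $n$. We work with the Betti numbers instead. The dimension is then $\frac12\sum_i(a_i^2-\beta_i^2)$, and one sees which of two families is larger without computing anything.

This expression for the dimension is not new: it appears in Cukierman \cite[Proposition 3(b)]{Cuk11}. We prove it directly over $\R$ from the finite-dimensional Hodge decomposition, which also underlies the singular value decomposition of complexes in \cite{BHSSS18}. The sum $\sum_i\beta_i^2$ occurs in \cite[proof of Theorem 4.3]{AK26} as well, but only for equal dimensions, and after the odd Betti numbers have been shown to vanish. Our contribution is to start from this sum, for arbitrary $\vec a$, and so remove the computations just listed.

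The proofs are complete at the end of Section \ref{sec:equal}. In Section \ref{sec:questions} we use the same method to decide the conjecture made in \cite{AK26}.

\section{The model}\label{sec:model}

\subsection{The probability measure}

The chain complexes with dimensions $\vec a$ form a real algebraic set $M(\vec a)\subseteq\R^N$, where $N=\sum_{i=1}^n a_{i-1}a_i$. Let $k$ be its Hausdorff dimension, and let $\mu_k$ be $k$-dimensional Hausdorff measure. Given a Borel probability density $f$ on $\R^N$, Ababneh and Kahle define
\[
\prob(Y)=\frac{\int_Y f\,d\mu_k}{\int_{M(\vec a)}f\,d\mu_k}
\qquad\text{for Borel sets } Y\subseteq M(\vec a).
\]
We assume only what this definition requires, that the denominator is positive and finite. Statements that an event has positive probability will also assume that $f>0$ everywhere, as in the Gaussian case.

We use two standard facts about the dimension of a nonempty semialgebraic set $S$.
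\begin{enumerate}
\item[(S1)] The set $S$ is a finite union of smooth submanifolds, the largest of which has dimension $\dim S$ \cite[\S\S2.8--2.9]{BCR98}. Hence $\mu_k(S)=0$ if $\dim S<k$, and $\mu_k(S)>0$ if $\dim S=k$.
\item[(S2)] If $S\to T$ is a semialgebraic surjection whose fibers all have dimension $e$, then $\dim S=\dim T+e$ \cite[Chapter 4, \S1]{vdD98}.
\end{enumerate}

\subsection{The sum of squares}

For nonnegative integers $\vec r=(r_1,\dots,r_n)$, let $P(\vec a,\vec r)\subseteq M(\vec a)$ be the semialgebraic set of complexes with ranks $\vec r$, and define $\vec\beta$ by \eqref{eq:betti}.

\begin{prop}\label{prop:dim}
The set $P(\vec a,\vec r)$ is nonempty if and only if every $\beta_i\ge0$. In that case
\[
\dim P(\vec a,\vec r)=\frac12\sum_{i=0}^n\bigl(a_i^2-\beta_i^2\bigr).
\]
\end{prop}

\begin{proof}
A complex with ranks $\vec r$ splits each space orthogonally as
\[
A_i=B_i\oplus H_i\oplus C_i,\qquad B_i=\im d_{i+1},\quad B_i\oplus H_i=\ker d_i,
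\]
where $d_0=d_{n+1}=0$. The summands have dimensions $r_{i+1}$, $\beta_i$, $r_i$, and $d_i$ restricts to an isomorphism $C_i\to B_{i-1}$. Conversely, any orthogonal splittings with these dimensions and any isomorphisms $C_i\to B_{i-1}$ come from exactly one complex in $P(\vec a,\vec r)$: extend the isomorphisms by zero on $B_i\oplus H_i$. This proves the first assertion.

Record a splitting by its three orthogonal projections. The splittings of $A_i$ form one orbit of the orthogonal group $O(a_i)$, with stabilizer $O(r_{i+1})\times O(\beta_i)\times O(r_i)$. Since $\dim O(p)=(p^2-p)/2$ and $a_i=r_{i+1}+\beta_i+r_i$, this orbit has dimension $\frac12(a_i^2-r_{i+1}^2-\beta_i^2-r_i^2)$. The map sending a complex to its splittings is a semialgebraic surjection onto the product of these orbits. Each fiber is a nonempty open subset of $\bigoplus_i\Hom(C_i,B_{i-1})$, of dimension $\sum_i r_i^2$. By (S2),
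\[
\dim P(\vec a,\vec r)=\frac12\sum_{i=0}^n\bigl(a_i^2-r_{i+1}^2-\beta_i^2-r_i^2\bigr)+\sum_{i=1}^n r_i^2,
\]
and the ranks cancel.
\end{proof}

Call $\vec\beta$ \emph{feasible} if it is the Betti vector of a complex with dimensions $\vec a$. By the proposition, these are just the nonnegative vectors obtained from \eqref{eq:betti} with nonnegative integers $r_1,\dots,r_n$. Call a feasible vector \emph{optimal} if it minimizes $\sum_i\beta_i^2$ among feasible vectors.

\begin{theorem}\label{thm:squares}
For every $\vec a$, the Betti vector of a random chain complex is almost surely optimal. If $f>0$, then every optimal vector has positive probability.
\end{theorem}

\begin{proof}
The set $M(\vec a)$ is the union of finitely many nonempty sets $P(\vec a,\vec r)$, so $k$ is the largest of their dimensions. By Proposition \ref{prop:dim}, those of dimension $k$ are the ones with optimal Betti vector. By (S1), these have positive $\mu_k$-measure and the others have measure zero.
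\end{proof}

It remains to find the optimal vectors. The next lemma takes the place of the monotonicity lemma in \cite{AK26}; the same condition describes the irreducible components of the variety of complexes \cite[Lemma 2.1]{FR25}.

\begin{lemma}\label{lem:adjacent}
An optimal vector has no two consecutive positive entries.
\end{lemma}

\begin{proof}
If $\beta_{i-1},\beta_i>0$, add $1$ to $r_i$. This lowers both entries by $1$ and changes no others, giving a feasible vector with a smaller sum of squares.
\end{proof}

\section{Complexes of length at most $3$}

\subsection{Length 1}

\begin{theorem}\label{thm:one}
In length $1$, almost surely $\vec\beta=(0,a_1-a_0)$ if $a_0\le a_1$, and $\vec\beta=(a_0-a_1,0)$ otherwise.
\end{theorem}

\begin{proof}
An optimal vector has $\beta_0-\beta_1=a_0-a_1$, and one of its entries is zero by Lemma \ref{lem:adjacent}.
\end{proof}

\subsection{Length 2}

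\begin{theorem}\label{thm:two}
In length $2$, almost surely $\sum_i\beta_i=|\chi|$ and
\lengthtwotable
If $f>0$, then both vectors in the last case have positive probability.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:adjacent}, an optimal vector has $\beta_1=0$ or $\beta_0=\beta_2=0$. Hence $\sum_i\beta_i=|\chi|$. If $\chi\le0$, the vector is $(0,-\chi,0)$, which is the third case.

In the other cases $\chi\ge0$, and the vector is $(x,0,y)$ with $x+y=\chi$. An integer vector of this form corresponds to the ranks $(a_0-x,\,a_2-y)$, so it is feasible exactly when $0\le x\le a_0$ and $0\le y\le a_2$. Since $2(x^2+y^2)=\chi^2+(x-y)^2$, we must split $\chi$ as evenly as these bounds permit. In the first case $\chi\ge2a_2$, and the most even split has $y=a_2$. In the second case $\chi\ge2a_0$, and it has $x=a_0$. In the last case $\chi\le2\min(a_0,a_2)$, so the bounds permit $\lfloor\chi/2\rfloor$ and $\lceil\chi/2\rceil$ in either order.
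\end{proof}

\subsection{Length 3}

The change of ranks in the next proof also occurs in \cite[proof of Theorem 3.3]{AK26}. Here it is needed only once.

\begin{theorem}\label{thm:three}
In length $3$, if $a_0\le a_1$ or $a_3\le a_2$, then almost surely $\sum_i\beta_i=|\chi|$. Otherwise no complex satisfies this equality.
\end{theorem}

\begin{proof}
Suppose that an optimal vector has positive entries in degrees of both parities. By Lemma \ref{lem:adjacent} it is $(\beta_0,0,0,\beta_3)$ with $\beta_0,\beta_3>0$. Then \eqref{eq:betti} gives
\[
r_2=a_1-a_0+\beta_0=a_2-a_3+\beta_3,
\]
so $r_2>0$ under either hypothesis. The ranks $(r_1+1,r_2-1,r_3+1)$ now give the feasible vector $(\beta_0-1,0,0,\beta_3-1)$, contradicting optimality.

If both hypotheses fail, then every complex has $\beta_0\ge a_0-a_1>0$ and $\beta_3\ge a_3-a_2>0$.
\end{proof}

\section{Complexes with equal dimensions}\label{sec:equal}

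Throughout this section $a_0=\dots=a_n=m\ge1$.

\begin{theorem}\label{thm:odd}
If $n$ is odd, then a random chain complex is almost surely exact.
\end{theorem}

\begin{proof}
The ranks $(m,0,m,\dots,0,m)$ give $\vec\beta=0$. So the zero vector is feasible, and it is the only optimal vector.
\end{proof}

For even $n$ we have $\chi=m$. Call a vector $(b_0,\dots,b_n)$ of nonnegative integers \emph{balanced} if its odd-indexed entries vanish, and its even-indexed entries have sum $m$ and differ from one another by at most $1$. The latter entries then equal $\lfloor m/(n/2+1)\rfloor$ or $\lceil m/(n/2+1)\rceil$. The following theorem contains Theorems 4.2 and 4.3 of \cite{AK26}.

\begin{theorem}\label{thm:even}
If $n$ is even, then the Betti vector of a random chain complex is almost surely balanced. In particular, $\sum_i\beta_i=m=|\chi|$. If $f>0$, then every balanced vector has positive probability.
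\end{theorem}

\begin{proof}
First minimize $\sum_i b_i^2$ over \emph{all} nonnegative integer vectors with alternating sum $m$, a set which contains the feasible vectors. If an odd-indexed entry is positive, then so is some even-indexed entry, and we can lower both by $1$. If two even-indexed entries satisfy $x\ge y+2$, we can replace them by $x-1$ and $y+1$. Each step lowers the sum of squares, so every minimizer is balanced. The balanced vectors are rearrangements of one another, so they are exactly the minimizers.

Moreover, every balanced vector is feasible. For $0\le i\le n+1$, put
\[
r_i=\sum_{j<i}b_j\quad(i\text{ even}),\qquad r_i=\sum_{j>i}b_j\quad(i\text{ odd}).
\]
Then $r_0=r_{n+1}=0$, and $r_i+r_{i+1}=m-b_i$ for $0\le i\le n$. Thus the optimal vectors are exactly the balanced ones.
\end{proof}

When $f>0$, the number of Betti vectors with positive probability is therefore $\binom{n/2+1}{s}$, where $s$ is the remainder of $m$ on division by $n/2+1$.

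\section{Questions}\label{sec:questions}

Ababneh and Kahle \cite[Conjecture 5.1]{AK26} conjecture that in every length, $\sum_i\beta_i=|\chi|$ almost surely provided that
\begin{equation}\label{eq:hyp}
a_i\le a_{i-1}+a_{i+1}\qquad(0\le i\le n),
\end{equation}
where $a_{-1}=a_{n+1}=0$.

\begin{prop}
The conjecture is true for $n\le6$. It is false for every $n\ge7$, even when all the $a_i$ are positive.
\end{prop}

\begin{proof}
Assume \eqref{eq:hyp}, and suppose that an optimal vector has $\beta_i,\beta_j>0$ with $i<j$ and $j-i$ odd. Adding $(1,-1,\dots,-1,1)$ to $(r_{i+1},\dots,r_j)$ lowers $\beta_i$ and $\beta_j$ by $1$ and changes no other entry. By optimality it must make some rank negative. So $r_p=0$ for some $p\in\{i+2,i+4,\dots,j-1\}$.

If $p\le3$, then $p=i+2$ and $i\le1$. The neighbors of $\beta_i$ vanish by Lemma \ref{lem:adjacent}, so $a_{i-1}=r_i$ and $a_{i+1}=r_{i+1}$. This gives $a_i=a_{i-1}+a_{i+1}+\beta_i$, contrary to \eqref{eq:hyp}. Hence $p\ge4$. Reversing the order of the spaces gives $n+1-p\ge4$ in the same way, so $n\ge7$.

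For the counterexamples, take
\[
\vec a=(1,1,2,1,1,2,1,1)\ \text{ if } n=7,\qquad
\vec a=(1,1,2,1,1,2,1,2,1,\dots,1)\ \text{ if } n\ge8.
\]
These satisfy \eqref{eq:hyp}. By \eqref{eq:betti}, every complex with these dimensions has
\[
\beta_0+\beta_2\ge a_0+a_2-a_1-a_3=1,\qquad
\beta_5+\beta_7\ge a_5+a_7-a_4-a_6-a_8=1.
\]
So there is homology in both parities, and $\sum_i\beta_i>|\chi|$.
\end{proof}

In these examples the dimensions force the extra homology. The heuristic of \cite{AK26}, that homology appears only when forced, remains true in the following form.

\begin{prop}
For every $\vec a$, a random chain complex almost surely minimizes $\sum_i\beta_i$ among all chain complexes with dimensions $\vec a$.
\end{prop}

\begin{proof}
Form a graph with $a_i$ vertices on level $i$, joining all pairs of vertices on consecutive levels. A matching with $r_i$ edges between levels $i-1$ and $i$ leaves $a_i-r_i-r_{i+1}$ vertices of level $i$ uncovered. So the feasible vectors are exactly the counts, level by level, of the vertices left uncovered by a matching. If $\sum_i\beta_i$ is not minimal, the matching is not of maximum size. Berge's theorem \cite{Ber57} states that such a matching has an alternating path joining two uncovered vertices. Switching along the path covers these two vertices and uncovers none. This lowers $\sum_i\beta_i^2$, so $\vec\beta$ was not optimal.
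\end{proof}

Theorem \ref{thm:squares} identifies the Betti vectors that can occur, but not their probabilities. It would be interesting to compute these for Gaussian $f$, beginning with the balanced vectors of Theorem \ref{thm:even}.

\begin{thebibliography}{BHSSS18}

\bibitem[AK26]{AK26}
A.~Ababneh and M.~Kahle.
Random chain complexes of real vector spaces.
arXiv:2602.10783, 2026.

\bibitem[BCR98]{BCR98}
J.~Bochnak, M.~Coste, and M.-F.~Roy.
\emph{Real Algebraic Geometry}.
Springer, 1998.

\bibitem[Ber57]{Ber57}
C.~Berge.
Two theorems in graph theory.
\emph{Proc. Nat. Acad. Sci. U.S.A.}, 43:842--844, 1957.

\bibitem[BHSSS18]{BHSSS18}
D.~A. Brake, J.~D. Hauenstein, F.-O. Schreyer, A.~J. Sommese, and M.~E. Stillman.
Singular value decomposition of complexes.
arXiv:1804.09838, 2018.

\bibitem[Cuk11]{Cuk11}
F.~Cukierman.
Varieties of complexes and foliations.
arXiv:1111.5514, 2011.

\bibitem[CZ21]{CZ21}
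M.~J. Catanzaro and M.~J. Zabka.
A model for random chain complexes.
\emph{Abh. Math. Semin. Univ. Hambg.}, 91(2):335--344, 2021.

\bibitem[DCS81]{DCS81}
C.~De~Concini and E.~Strickland.
On the variety of complexes.
\emph{Adv. in Math.}, 41(1):57--77, 1981.

\bibitem[DT06]{DT06}
N.~M. Dunfield and W.~P. Thurston.
Finite covers of random 3-manifolds.
\emph{Invent. Math.}, 166(3):457--521, 2006.

\bibitem[FR25]{FR25}
X.~Fang and M.~Reineke.
Local intersection cohomology of varieties of complexes.
arXiv:2502.07688, 2025.

\bibitem[GP17]{GP17}
V.~L. Ginzburg and D.~V. Pasechnik.
Random chain complexes.
\emph{Arnold Math. J.}, 3(2):197--204, 2017.

\bibitem[LM06]{LM06}
N.~Linial and R.~Meshulam.
Homological connectivity of random 2-complexes.
\emph{Combinatorica}, 26(4):475--487, 2006.

\bibitem[vdD98]{vdD98}
L.~van~den Dries.
\emph{Tame Topology and O-minimal Structures}.
Cambridge University Press, 1998.

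\end{thebibliography}

\end{document}
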